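# Choosing How to Pool Low-Sale Products: Dynamic Pricing with a Regret Meter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer with many low-sale products can pool their sales data in many ways, and it rarely knows which way suits its catalog. We show that it does not need to know. For context-based pricing of $n$ products over $T$ periods, we construct a policy that takes any fixed number of pricing policies as black boxes. Its regret is at most a constant times that of the best of them, plus $\tilde O(\sqrt T+(nT)^{1/3})$. This overhead is optimal up to logarithmic factors for all $n$ and $T$, and the linear growth of the constant with the number of policies is also optimal. The overhead per product vanishes as the catalog grows, even if each product has a bounded expected number of views. Guarantees of this form are impossible in general contextual bandits. They are possible here because a seller can measure its own regret far more cheaply than it can learn the optimal prices.

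## 1. Introduction

A large share of an online catalog consists of products that few customers view. Their demand cannot be estimated one product at a time, so sellers pool data. Miao et al. (2022) proposed clustering products by estimated demand while pricing them. When $n$ products form $m$ well-separated clusters, their CSMP policy has regret
$$O\Big(\frac{d^2\log^2(dT)}{\min_i q_i^2}+d\sqrt{mT}\log T\Big),$$
where $d$ is the number of covariates and $q_i$ is the traffic share of product $i$.

Their paper also shows how much depends on the choice of pooling rule. Grouping by product features fails when a branded bag and its imitation look alike. In their simulations, $K$-means with the right $K$ beats CSMP, but it is much worse with a wrong $K$ and has no guarantee. Their faster variant needs the gap between clusters as an input. Finally, the catalog may have no clusters at all.

Can a seller do nearly as well as the best pooling rule for its own catalog, without knowing which rule that is? Comparing revenues does not settle the matter, because a rule that earns little today may be paying for experiments that it needs. Comparing each rule with the optimal prices seems to require learning those prices product by product, which is the expense that pooling should avoid. This paper answers the question positively and determines the cost, including in the range $T\le n^2$ where the bound above is uninformative.

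### 1.1. Contributions of this paper

Our main tool is a *regret meter*. It runs a few price tests on randomly chosen products and estimates the total regret of whichever policy is in charge. For most products it learns almost nothing. The *Regret-Metered Pricing* (RMP) policy lets a randomly drawn candidate policy set prices until the meter shows that a quota of regret has been spent, and then draws again.

Let candidate $j$ have prior weight $w_j$ and regret $R_j$. Suppose that $d$ is fixed, the link function is analytic (for example linear or logistic), and traffic shares are known up to a constant factor. Theorem 1 shows that RMP has regret at most
$$\frac1{w_j}\Big\{C R_j+\tilde O\big(\sqrt T+(nT)^{1/3}\big)\Big\}\qquad\text{for every }j.$$
No cluster structure, covariate variation, or regret bound for the candidates is assumed. Theorem 2 drops the conditions on analyticity and traffic and replaces $C$ by $1+O(\varepsilon)$, with overhead $\tilde O(\varepsilon^{-3}(\sqrt{dT}+nd))$.

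Theorem 3 shows that the overhead $\sqrt T+(nT)^{1/3}$ is necessary, already for two candidates. Theorem 4 shows that $M$ candidates force a factor of order $M$. As an application, Corollary 1 gives one policy that adapts to every structure admitting a short approximate description.

### 1.2. Literature review

**Related literature in dynamic pricing.** Broder and Rusmevichientong (2012) proved the $\sqrt T$ lower bound for one product using an uninformative price, a device that we reuse. Zhao et al. (2024) obtained $\tilde O(\sqrt{dT})$ regret for generalized linear demand. Work on many products posits a particular structure, such as clusters (Miao et al. 2022), a shared Gaussian prior (Bastani et al. 2022), or closeness to a common parameter (Javanmard et al. 2024). In clustering of bandits (Gentile et al. 2014), Li et al. (2025) obtain a clustering cost of order $\gamma^{-2}$ when the gap $\gamma$ is known and $\gamma^{-5}$ when it is not. We know of no earlier result that competes with arbitrary pooling rules at their own regret rates.

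**Related literature in model selection.** Corralling (Agarwal et al. 2017) and regret balancing (Pacchiano et al. 2024) combine black-box bandit algorithms. Against a candidate with regret $R\ge\sqrt T$, their bounds are of order $R^2/\sqrt T$ unless they are tuned using $R$. Marinov and Zimmert (2021) proved that a loss of this kind is unavoidable in general contextual bandits. Arora et al. (2021) obtain better bounds under reward gaps. Closest in spirit is Foster et al. (2019), who select among nested linear models by estimating a loss gap faster than the model itself, at regret $\tilde O(T^{2/3}d^{1/3})$.

**Related literature in estimation and testing.** We adapt several known ideas. The first part of the meter is a form of precision sampling (Andoni et al. 2011), with a threshold estimator as in Duffield et al. (2007). The second part is a U-statistic of the kind used by Kong and Valiant (2018). Dividing a budget among programs by prior weight goes back to Levin (1973). The lower bounds combine random sign perturbations (Paninski 2008) with soft covering (Cuff 2016).

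### 1.3. Organization of the paper

Section 2 states the model. Section 3 presents the policy and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The E-Companion contains all proofs.

## 2. Problem Formulation

We use the model of Miao et al. (2022), without clusters. There are $n$ products and a known horizon $T\ge2$. Period $t$ proceeds as follows.

1. The seller sees covariates $z_{i,t}\in\mathcal Z\subseteq\{z\in\mathbb R^d:\|z\|_2\le1\}$ for all $i\in[n]$. It posts a price in $[\underline p,\overline p]$ for each product, where $0\le\underline p<\overline p$.
2. A customer views product $i_t$, drawn independently from the distribution $q$.
3. At posted price $p$, the purchase indicator $y_t\in\{0,1\}$ has mean $\mu(\alpha_{i_t}'x_{i_t,t}+\beta_{i_t}p)$, where $x=(1,z')'$.

The link $\mu$ is known. The parameters $\theta_i=(\alpha_i',\beta_i)'$ are unknown points of a known compact set $\Theta$. We call $\theta=(\theta_1,\dots,\theta_n)$ the *catalog*. We take $d\ge1$; the case without covariates is $\mathcal Z=\{0\}$.

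**Regret.** For $\vartheta=(\alpha',\beta)'$, define revenue and the revenue gap by
$$r(p;z,\vartheta)=p\,\mu(\alpha'x+\beta p),\qquad G(p;z,\vartheta)=\max_{p'\in[\underline p,\overline p]}r(p';z,\vartheta)-r(p;z,\vartheta).$$
The regret $R(T)$ is the expected sum of the gaps of the viewed products at their posted prices.

**Candidate policies.** A policy has a state. Given its state and the current covariates, it proposes a price vector, possibly at random. Its state changes only when it is told the outcome of a proposal. The seller is given finitely or countably many policies $\pi_j$, with weights $w_j>0$ that sum to one.

Our results cover two kinds of exogenous covariates.

- If the vectors $(z_{1,t},\dots,z_{n,t})$ are i.i.d. over time with any law, then $R_j$ is the $T$-period regret of $\pi_j$ run alone *on the same instance*.
- If the covariates are an arbitrary fixed sequence, then $R_j$ is the supremum of that regret over covariate processes, with $\theta$ and $q$ held fixed. These processes may adapt to the policy's past states and observations.

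## 3. Pricing Policy and Main Results

### 3.1. Description of the pricing policy

Time is divided into blocks, with one candidate in charge of each. A candidate resumes from the state in which it last stopped. The meter starts afresh in each block.

> **Algorithm 1: The RMP Algorithm**
>
> **Require:** candidates and weights; $\varepsilon\in(0,1/12]$; quota $B$; meter parameters $a,b,\rho,J$.
>
> **Step 0. Open a block.** Draw $j$ from $w$. Draw independent $U_i\sim\mathrm{Unif}(0,1)$ and set $\omega_i=\min\{1,a/(\varepsilon^2bU_i)\}$. Draw panels $S_1,\dots,S_J\subseteq[n]$, including each product in each panel independently with probability $\rho$.
>
> **Step 1. Proposal.** Obtain proposed prices $(p_{i,t})_{i\in[n]}$ from $\pi_j$.
>
> **Step 2. Pricing.** Draw an independent label for the period.
> - *Regular*, with probability $1-2\varepsilon$. Post the proposal and report the outcome to $\pi_j$.
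> - *Label $0$*, with probability $\varepsilon$. Test each product $i$ independently with probability $\omega_i$, at $\underline p$ or $\overline p$ chosen by a fair coin.
> - *Label $l\in[J]$*, with probability $\varepsilon/J$ each. Test all products in $S_l$ at a price $\xi_t\sim\mathrm{Unif}[\underline p,\overline p]$.
>
> Untested products keep their proposed prices. Only regular periods are reported to $\pi_j$.
>
> **Step 3. Read the meter.** If $\hat L^{\rm I}+\hat L^{\rm II}\ge B$, begin the next period at Step 0. Otherwise begin it at Step 1.

From here on, $p_{i,s}$ denotes the *proposed* price. Both readings use only the current block.

**Metering products that lose much.** Let $\hat\theta_i\in\Theta$ minimize the quasi-likelihood loss
$$\sum_s\big[\mathsf m(u_s'\vartheta)-y_su_s'\vartheta\big]$$
over the label-$0$ periods in which $i$ was both tested and viewed. Here $\dot{\mathsf m}=\mu$, and $u_s$ consists of $x_{i,s}$ and the test price. Put
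$$X_i=\sum_{s:\ \text{label }0,\ i_s=i}G(p_{i,s};z_{i,s},\hat\theta_i),\qquad Y_i=\Big(\sqrt{X_i}-\sqrt{a/\omega_i}\Big)_+^2 .$$
With $\Phi(y,u)=\max\{y,b\}\,\mathbf 1\{y\ge bu\}$, the first reading is
$$\hat L^{\rm I}=\frac1\varepsilon\sum_i\Phi(Y_i,U_i).$$

**Metering products that lose little.** Fix a degree $k$, specified below. Let $e(p)\in\mathbb R^{k+1}$ list the orthonormal polynomials of degree at most $k$ for $\mathrm{Unif}[\underline p,\overline p]$, and let $\psi(p)=\frac{d}{dp}(p\,e(p))$.

Fix a panel $l$, and let $O$ be the set of periods so far with label $l$. Let $\Pi_i$ be the orthogonal projection of $\mathbb R^O$ onto the vectors $(P(z_{i,s}))_{s\in O}$, where $P$ ranges over polynomials of degree at most $k$. Define a linear map $H_i:\mathbb R^{O\times(k+1)}\to\mathbb R^O$ by
$$(H_iF)_s=(\Pi_iF)_{s,\cdot}\,\psi(p_{i,s}).$$
It turns the coefficients of demand curves into marginal revenues at the proposed prices.

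For $s\in O$, let $W_s$ be the vector with one component in $\mathbb R^O$ for each $i\in S_l$, namely
$$W_{s,i}=\mathbf 1\{i_s=i\}\,\hat q_i^{-1/2}\,y_s\,H_i\big(\mathbf 1_s\,e(\xi_s)'\big).$$
Here $\mathbf 1_s$ is the $s$th unit vector and $\hat q_i$ is the seller's estimate of $q_i$. The second reading is
$$Q_l=\sum_{s\ne s'\in O}\langle W_s,W_{s'}\rangle,\qquad \hat L^{\rm II}=\frac{J}{\varepsilon\rho}\,\operatorname{median}(Q_1,\dots,Q_J).$$
Only pairs of views of the same product contribute to it. If $\rho=0$, we set $\hat L^{\rm II}=0$.

### 3.2. Theoretical performance of the RMP algorithm

Let $I$ be a compact interval containing every feasible value of $\alpha'x+\beta p$.

**Assumption A.** There is a known constant $\kappa>0$ for which the following hold.

1. On $I$, the link takes values in $[0,1]$ and is twice continuously differentiable, with $\kappa\le\dot\mu\le1/\kappa$ and $|\ddot\mu|\le1/\kappa$.
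2. For each true $\theta_i$ and each $z\in\mathcal Z$, revenue has an interior maximizer $p^*$, and $(p^*-p)\,\partial_pr(p;z,\theta_i)\ge\kappa(p-p^*)^2$ for all $p$.
3. The link is real analytic on $I$.
4. The seller knows numbers $\hat q_i$ with $\kappa\le q_i/\hat q_i\le1/\kappa$.

Assumption A-2 is a curvature condition. It holds for every log-concave link satisfying A-1, including the linear and logistic links, if the optimum is interior and $\beta_i$ is bounded away from zero. Indeed, $\partial_pr=\dot\mu\cdot(\mu/\dot\mu+\beta_ip)$, and the bracket decreases in $p$ at rate at least $|\beta_i|$. Assumption A-4 holds with $\hat q_i=1/n$ in the case $q_i=\Theta(1/n)$ emphasized by Miao et al.

Under A-3, Bernstein's approximation theorem gives a polynomial $\tilde\mu$ of degree at most $k$, with $1\le k=O(\log T)$, such that $\tilde\mu$ and its derivative are within $1/T$ of $\mu$ and $\dot\mu$ on $I$. Put
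$$\iota=\log(2ndT),\qquad D=\binom{d+k}{k},\qquad A=\sqrt{DT}+(nDT)^{1/3}.$$
For linear demand, $k=1$ and $D=d+1$. For any analytic link and fixed $d$, $D$ is polylogarithmic in $T$.

The constants $c,C>0$ depend only on $\kappa$, $\mu$, the price range and $\max_{\vartheta\in\Theta}\|\vartheta\|_2$. The notation $\tilde O$ hides such constants and powers of $\iota$. In both theorems, $a$ is a large enough constant times $d\iota$, and $b=\sqrt{aT}$.

**Theorem 1.** *Assume A-1 to A-4. Take $\varepsilon=1/12$ and $\rho=\min\{1,A/T\}$. With suitable $J=O(\iota)$ and $B=\tilde O(A)$, RMP satisfies*
$$R(T)\le\frac1{w_j}\big\{C R_j+\tilde O(A)\big\}\qquad\text{for every }j.$$
*For fixed $d$, the overhead is $\tilde O(\sqrt T+(nT)^{1/3})$.*

**Theorem 2.** *Assume only A-1 and A-2, with $q$ arbitrary and unknown. Take any $\varepsilon\in(0,1/12]$, $\rho=0$ and $J=1$. With a suitable $B$, RMP satisfies*
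$$R(T)\le\frac1{w_j}\Big\{(1+C\varepsilon)R_j+\frac{C}{\varepsilon^3}\big(\iota^{3/2}\sqrt{dT}+\iota\,nd\big)\Big\}\qquad\text{for every }j.$$

The idea behind the meter is as follows. Suppose that $N$ products each lose $x$. Regret is quadratic in the pricing error, so testing one of them on a fraction of about $1/x$ of its views reveals its loss. To find one of them, it suffices to select a fraction $1/N$ of all products. The overall testing rate is then about $1/(Nx)$, which depends only on the *total* loss. The heavy-tailed rates $\omega_i$ cover all pairs $(N,x)$ at once. A loss of $B$ is thus detected at cost about $T/B$, which gives the term $\sqrt T$.

This argument fails when $x<1$, because no single product has enough views. Pairs of views still carry a weak signal. Across a panel of $\rho n$ products, they measure the total loss with error about $\sqrt{n/\rho}$ at cost $\rho T$. Balancing the two gives $(nT)^{1/3}$.

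**Remark 1 (Low-sale products).** With $T/n$ views per product held fixed, the overhead per product in Theorem 1 is $\tilde O(n^{-1/3})$ for fixed $d$. The total overhead is $o(T)$ once $T$ exceeds $\sqrt n$ by a polylogarithmic factor. In that range most products need not be viewed at all.

**Remark 2 (Comparison with general-purpose methods).** Consider two candidates, one pooling all products and one pooling none. Their regrets are of order $\sqrt T$ on homogeneous catalogs and $\sqrt{nT}$ on all catalogs, respectively. Keeping the first rate, the bound $R^2/\sqrt T$ turns the second into $n\sqrt T$, which is trivial for $T\le n^2$. Theorem 1 gives $\tilde O(\sqrt T+(nT)^{1/3})$ and $\tilde O(\sqrt{nT})$ simultaneously.

**Remark 3 (Heuristics and unknown inputs).** A candidate needs no analysis of its own. With i.i.d. covariates, give weight $1-\varepsilon$ to a $K$-means heuristic and $\varepsilon$ to a safe policy. Up to its overhead, Theorem 2 preserves the heuristic's actual regret within a factor $1+O(\varepsilon)$, and the safe policy's within $O(1/\varepsilon)$. Likewise, if a policy needs the number of clusters or their gap up to a factor of two, one candidate for each power of two removes that need at a logarithmic factor.

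**Remark 4 (Relaxing the cluster assumption).** Exponentially many structures can be handled by $O(\log T)$ candidates. Take any countable list of catalogs $\vartheta\in\Theta^n$, with code lengths $\ell(\vartheta)$ satisfying $\sum_\vartheta e^{-\ell(\vartheta)}\le1$.

**Corollary 1.** *Under A-1 to A-4, there is one policy that satisfies, for every catalog $\theta$ and either kind of covariates,*
$$R(T)=\tilde O\Big(\inf_\vartheta\Big\{\sqrt{T\ell(\vartheta)}+T\sum_iq_i\|\vartheta_i-\theta_i\|_2^2\Big\}+A\Big).$$
*Under A-1 and A-2 alone, the same holds with $\sqrt{dT}+nd$ in place of $A$.*

For example, place the products in a category tree with $O(n)$ nodes. Suppose some $m$ nodes partition them into groups whose parameters agree within $\gamma_0$, apart from $s$ exceptional products. Naming the nodes, the exceptions and $m+s$ points of a $1/T$-net of $\Theta$ takes length $O((m+s)d\iota)$. The regret is therefore
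$$\tilde O\big(\sqrt{(m+s)dT}+\gamma_0^2T+A\big),$$
although $m$, $s$, $\gamma_0$, the nodes and the exceptions are all unknown. In general contextual bandits, the rate $\sqrt{T\ell}$ cannot be attained for all $\ell$ at once (Marinov and Zimmert 2021).

## 4. Lower Bounds

Both results use linear demand, no covariates and $q_i=1/n$. Assumption A holds, and all constants are absolute. The bounds apply to every policy, including one that knows how the candidates work.

**Theorem 3.** *For all $n$, $T$ and $\lambda\ge1$, there are two candidates such that every policy has an instance on which*
$$R(T)\ge\lambda\min\{R_1,R_2\}+\frac{c}{\lambda^2\sqrt\iota}\,\min\big\{T,\ \sqrt T+(nT)^{1/3}\big\}.$$

**Theorem 4.** *For every $M\ge2$ and infinitely many $T$, with $n=\sqrt T$, there are $M$ candidates such that every policy has an instance on which*
$$\min_jR_j\le C\,T^{5/8}/M\qquad\text{and}\qquad R(T)\ge c\,T^{5/8}.$$

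By Theorem 3, even a polylogarithmic competitive ratio cannot lower the overhead by more than logarithmic factors. In Theorem 4 the overhead is only $\tilde O(\sqrt T)$, so the factor $M$ that Theorem 1 gives for equal weights has the right order.

## 5. Conclusion

For a fixed number of covariates, not knowing the right pooling rule costs a factor proportional to the number of rules and an overhead of $\tilde\Theta(\min\{T,\sqrt T+(nT)^{1/3}\})$. The reason is that regret can be measured without learning the demand of individual products.

Several questions remain. For nonlinear links, the overhead in Theorem 1 contains a factor $(\log T)^{O(d)}$, and we have not determined the best dependence on $d$. We do not know whether the ratio $1+O(\varepsilon)$ is attainable with the optimal overhead. Covariates that respond to past prices are not covered. The constants have not been tuned, and we report no experiments.

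---

# E-Companion

## EC.1. Proof of Theorems 1 and 2

"With high probability" means with probability at least $1-(2nT)^{-C'}$, where $C'$ can be made any fixed constant by enlarging the other constants. The letter $\Gamma$ denotes a quantity bounded by $C$ times a fixed power of $\iota$. It may change from line to line.

We use one consequence of Freedman's (1975) inequality. Let $V$ be a sum of at most $T$ adapted variables in $[0,\overline p]$, and let $\bar V$ be the sum of their conditional means. The total conditional variance is at most $\overline p\bar V$. A union bound over dyadic ranges of $\bar V$ gives $|V-\bar V|\le C\sqrt{\bar V\iota}+C\iota$, and hence
$$\big|\sqrt V-\sqrt{\bar V}\big|\le C\sqrt\iota\quad\text{with high probability.}\tag{1}$$

Theorem 1 is trivial if $A\ge T$, so in its proof we assume $\rho=A/T<1$.

**One block.** Condition on the covariate sequence, the history before the block, and its candidate. For the analysis, let the block run to period $T$, ignoring Step 3. The actual block is an initial segment of this run. At a given period, put
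$$G_{i,s}=G(p_{i,s};z_{i,s},\theta_i),\qquad L_i=q_i\sum_sG_{i,s},\qquad L=\sum_iL_i,\qquad h=5a/\varepsilon^2,$$
where $s$ ranges over the block so far.

Let $\mathcal G$ be generated by all labels, all proposals, and the outcomes of regular periods in this run. The candidate learns only from regular periods. Therefore $\mathcal G$ is independent of the $U_i$, the panels, the testing randomness, and the arrivals and purchase noise in the other periods. Each $L_i$ is $\mathcal G$-measurable.

By Lemmas 3 and 4 below and a union bound, with probability at least $1-T^{-2}$ we have in every period
$$(1-6\varepsilon)\sum_i(L_i-h)_+-\frac{Cb\iota}{\varepsilon^2}\le\hat L^{\rm I}\le(1+\varepsilon)L+\frac{Cb\iota}{\varepsilon^2},\tag{2}$$
and, in the setting of Theorem 1,
$$c\sum_i\min\{L_i,h\}-\Gamma A\le\hat L^{\rm II}\le CL+\Gamma A.\tag{3}$$

Since $a/(\varepsilon^2b)\ge T^{-1/2}$, integration gives $\mathbb E\omega_i\le C\iota a/(\varepsilon^2b)$. So even if the block runs to $T$, the expected number of customers who see a test price is at most
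$$B_0=Cb\iota/\varepsilon+\rho T.$$

We now choose $B$ so that, on the event above, every block has $L\le B_+$ and every block closed by the meter has $L\ge B_-$. The reading is below $B$ before a block's last period, and one period adds at most $\overline p$ to $L$.

- *Theorem 1.* Adding (2) and (3) gives $cL-\Gamma A\le\hat L^{\rm I}+\hat L^{\rm II}\le CL+\Gamma A$. Enlarge $\Gamma$ so that $\overline p(B_0+1)\le\Gamma A$, and take $B=2\Gamma A$. Then we may take $B_-=cB$ and $B_++\overline pB_0\le CB$.
- *Theorem 2.* Put $E_0=nh+Cb\iota/\varepsilon^2$. By (2), $(1-6\varepsilon)L-E_0\le\hat L^{\rm I}\le(1+\varepsilon)L+E_0$. Take $B=(E_0+\overline p+\overline pB_0)/\varepsilon$, which is at most $C\varepsilon^{-3}(\iota^{3/2}\sqrt{dT}+\iota nd)$. Then $\overline pB_0\le\varepsilon B$, and we may take $B_-=\frac{1-\varepsilon}{1+\varepsilon}B$ and $B_+=\frac{1+\varepsilon}{1-6\varepsilon}B$.

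**Counting blocks.** Let $N\le T$ be the number of blocks and $N_j$ the number run by $\pi_j$. Let $L^{(j)}$ be the total of $L$ over the latter. Each block draws its candidate afresh, so $\mathbb EN_j=w_j\mathbb EN$.

Whether a period is a regular period of $\pi_j$ depends only on the past, the draw in Step 0 and an independent label. These periods therefore form an initial segment of a stand-alone run of $\pi_j$. That run has fresh i.i.d. covariates in the i.i.d. case, and adaptively selected covariates in the fixed-sequence case. Gaps are nonnegative, so the expected total gap over these periods is at most $R_j$. Labels are independent of proposals, which gives
$$(1-2\varepsilon)\,\mathbb EL^{(j)}\le R_j.$$

With probability at least $1-1/T$, the meter bounds hold in all blocks. In that case $N_j\le1+L^{(j)}/B_-$. Hence
$$\mathbb EN_j\le2+\frac{R_j}{(1-2\varepsilon)B_-}.$$
The regret of RMP is at most the regret of the proposals plus $\overline p$ for each tested customer. Thus
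$$R(T)\le(B_++\overline pB_0)\,\mathbb EN+\overline p\le\frac{B_++\overline pB_0}{w_j}\Big(2+\frac{R_j}{(1-2\varepsilon)B_-}\Big)+\overline p.$$
Substituting the two choices of $B$ proves both theorems. $\square$

It remains to prove (2) and (3). Define
$$\Delta_{i,z}(\vartheta)^2=\frac12\sum_{p\in\{\underline p,\overline p\}}\big((x',p)(\vartheta-\theta_i)\big)^2.$$

**Lemma 1.** *For all $p$, $z$ and $\vartheta\in\Theta$,*
$$c\,G(p;z,\theta_i)\le\big(\partial_pr(p;z,\theta_i)\big)^2\le C\,G(p;z,\theta_i),$$
$$\Big|\sqrt{G(p;z,\vartheta)}-\sqrt{G(p;z,\theta_i)}\Big|\le C\Delta_{i,z}(\vartheta).$$

*Proof.* Write $G=G(p;z,\theta_i)$ and $\Delta=\Delta_{i,z}(\vartheta)$. We have A-2, $\partial_pr(p^*)=0$ and $|\partial_p^2r|\le C$. So both $G$ and $(\partial_pr)^2$ lie between constant multiples of $(p-p^*)^2$. This proves the first claim.

The values of $\alpha'x$ and of $\beta$ under $\vartheta$ and $\theta_i$ differ by at most $C\Delta$. Hence $\phi=r(\cdot;z,\vartheta)-r(\cdot;z,\theta_i)$ is $C\Delta$-Lipschitz in the price. By quadratic growth,
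$$0\le G(p^*;z,\vartheta)\le\max_{v\ge0}\{C\Delta v-cv^2\}\le C\Delta^2.$$
Also $G(p;z,\vartheta)=G(p^*;z,\vartheta)+G+\phi(p^*)-\phi(p)$. Therefore
$$|G(p;z,\vartheta)-G|\le C\Delta\sqrt G+C\Delta^2.$$
If $\sqrt G>\Delta$, divide by $\sqrt G$ to obtain the second claim. Otherwise both square roots are at most $C\Delta$. $\square$

**Lemma 2.** *For each product and period, with high probability, $|\sqrt{X_i}-\sqrt{\varepsilon L_i}|\le\sqrt{a/\omega_i}$.*

*Proof.* Let $\mathcal V$ be the set of label-$0$ periods in which $i$ was viewed, and let $X_i^*=\sum_{s\in\mathcal V}G_{i,s}$. Given the past and the proposal, period $s$ belongs to $\mathcal V$ with probability $\varepsilon q_i$. By (1), $|\sqrt{X_i^*}-\sqrt{\varepsilon L_i}|\le C\sqrt\iota$.

Now condition on $\mathcal V$ and $U_i$. Write $\Delta_s=\Delta_{i,z_{i,s}}$. For $s\in\mathcal V$, let $Z_s(\vartheta)$ be the quasi-likelihood loss of $\vartheta$ minus that of $\theta_i$ if $i$ was tested, and zero otherwise. These variables are independent over $s$. The loss is $1$-Lipschitz and $\kappa$-strongly convex in $u_s'\vartheta$, and its mean is minimized at $\theta_i$. Hence
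$$|Z_s|\le C,\qquad \mathbb EZ_s\ge\tfrac\kappa2\,\omega_i\Delta_s(\vartheta)^2,\qquad \mathbb EZ_s^2\le\omega_i\Delta_s(\vartheta)^2.$$
Apply Bernstein's inequality on a $1/T$-net of $\Theta$, which has at most $e^{Cd\iota}$ points. With high probability, every point of the net satisfies
$$\sum_{s\in\mathcal V}Z_s(\vartheta)\ge\tfrac\kappa4\,\omega_i\sum_{s\in\mathcal V}\Delta_s(\vartheta)^2-Cd\iota.$$
Both sides are $CT$-Lipschitz in $\vartheta$, so this extends to all of $\Theta$.

At $\hat\theta_i$ the left side is nonpositive. Thus $\sum_{s\in\mathcal V}\Delta_s(\hat\theta_i)^2\le Cd\iota/\omega_i$. Lemma 1 and the triangle inequality in $\mathbb R^{\mathcal V}$ give $|\sqrt{X_i}-\sqrt{X_i^*}|\le C\sqrt{d\iota/\omega_i}$. The claim follows from the choice of $a$. $\square$

**Lemma 3.** *In each period, (2) holds with high probability.*

*Proof.* Suppose the bound of Lemma 2 holds for all $i$. Then
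$$\big(\sqrt{\varepsilon L_i}-2\sqrt{a/\omega_i}\big)_+^2\le Y_i\le\varepsilon L_i.$$
For $v,w\ge0$ we have $(v-w)_+^2\ge(1-\varepsilon)v^2-w^2/\varepsilon$. Also $a/\omega_i\le a+\varepsilon^2bU_i$. These give
$$Y_i\ge(1-\varepsilon)\varepsilon(L_i-h)-4\varepsilon bU_i.$$
Put $\underline Y_i=\frac{1-\varepsilon}{1+4\varepsilon}\,\varepsilon(L_i-h)_+$. If $\underline Y_i\ge bU_i$, the last display gives $Y_i\ge\underline Y_i$. Otherwise $\Phi(\underline Y_i,U_i)=0$. Since $\Phi$ is nonnegative and nondecreasing in its first argument,
$$\Phi(\underline Y_i,U_i)\le\Phi(Y_i,U_i)\le\Phi(\varepsilon L_i,U_i).$$

The numbers $\underline Y_i$ and $\varepsilon L_i$ are $\mathcal G$-measurable, so they are independent of $(U_1,\dots,U_n)$. For a fixed $v\ge b$, $\Phi(v,U_i)=v$. For $0\le v<b$, it is $b$ times a Bernoulli variable of mean $v/b$. For fixed $v_i\ge0$, Bernstein's inequality therefore gives, with high probability,
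$$\Big|\sum_i\Phi(v_i,U_i)-\sum_iv_i\Big|\le\varepsilon\sum_iv_i+\frac{Cb\iota}{\varepsilon}.$$
Apply this to both bounding sums, divide by $\varepsilon$, and use $(1-\varepsilon)^2/(1+4\varepsilon)\ge1-6\varepsilon$. $\square$

**Lemma 4.** *In the setting of Theorem 1, in each period, (3) holds with high probability.*

*Proof.* Fix a panel $S=S_l$ with its set of periods $O$. Legendre polynomials are bounded by one on $[-1,1]$. Markov's inequality for their derivatives then gives $\|\psi(p)\|_2^2\le C(k+1)^6$. With the Frobenius norm on its domain, $H_i$ thus has operator norm at most $\Gamma$. Its rank is at most $(k+1)D$.

*Step 1: the signal.* Let $F_i$ be the matrix whose row $s\in O$ is $\mathbb E_\xi[\mu(\alpha_i'x_{i,s}+\beta_i\xi)e(\xi)']$. For every $i\in[n]$, put
$$v_i=q_i\hat q_i^{-1/2}H_iF_i,\qquad V_i=\|v_i\|_2^2.$$
Define $\tilde F_i$ in the same way from $\tilde\mu$. Bessel's inequality gives $\|F_i-\tilde F_i\|_F^2\le|O|/T^2\le1$.

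Each column of $\tilde F_i$ is a polynomial of degree at most $k$ in the covariates, so $\Pi_i\tilde F_i=\tilde F_i$. Consequently $(H_i\tilde F_i)_s$ is the marginal revenue at $p_{i,s}$ under the link $\tilde\mu$. It is within $C/T$ of the true marginal revenue. So $H_iF_i$ is within Euclidean distance $\Gamma$ of the vector of true marginal revenues. By Lemma 1 and A-4,
$$cq_i\sum_{s\in O}G_{i,s}-\Gamma q_i\le V_i\le Cq_i\sum_{s\in O}G_{i,s}+\Gamma q_i.$$
Each period joins $O$ with probability $\varepsilon/J$, independently of its proposal. By (1), with high probability, for all products and panels,
$$cL_i-\Gamma q_i\le(J/\varepsilon)V_i\le CL_i+\Gamma q_i.\tag{4}$$
This event is $\mathcal G$-measurable.

*Step 2: the noise.* Condition on $\mathcal G$ and $S$. The vectors $W_s$ are independent. Their means $\bar W_s$ sum to $v=(v_i)_{i\in S}$.

Let $\Sigma=\sum_s\mathbb EW_sW_s'$. At most one component of $W_s$ is nonzero, so $\Sigma$ is block diagonal. Since $y_s^2\le1$ and $\mathbb E\,e(\xi)e(\xi)'$ is the identity, block $i$ satisfies $\Sigma_i\preceq(q_i/\hat q_i)H_iH_i'$. Hence
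$$\|\Sigma\|_{\rm op}\le\Gamma,\qquad\operatorname{tr}\Sigma_i\le\Gamma D,\qquad\|\Sigma\|_F^2\le\Gamma D|S|.$$
The component $W_{s,i}$ is nonzero with probability at most $q_i$. By Cauchy–Schwarz,
$$\sum_s\|\bar W_s\|^2\le\sum_{i\in S}q_i\operatorname{tr}\Sigma_i\le\Gamma D.$$
Now decompose
$$Q_l-\|v\|^2=-\sum_s\|\bar W_s\|^2+2\sum_s\langle W_s-\bar W_s,\,v-\bar W_s\rangle+\sum_{s\ne s'}\langle W_s-\bar W_s,\,W_{s'}-\bar W_{s'}\rangle.$$
The second term has second moment at most $8\|\Sigma\|_{\rm op}(\|v\|^2+\sum_s\|\bar W_s\|^2)$. The third has second moment at most $2\|\Sigma\|_F^2$. Therefore
$$\mathbb E\big[(Q_l-\|v\|^2)^2\mid\mathcal G,S\big]\le\Gamma\big(\|v\|^2+D|S|+D^2\big).\tag{5}$$

*Step 3: the random panel.* Condition on $\mathcal G$ only. Put
$$\hat V=\frac{\|v\|^2}{\rho}=\frac1\rho\sum_{i\in S}V_i,\qquad V^h=\sum_{i\in[n]}\min\{V_i,h\}.$$
Each of the following four events has probability at least $15/16$:

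- $|S|\le16\rho n$, by Markov's inequality.
- $\hat V\le16\sum_iV_i$, by Markov's inequality.
- $\hat V\ge V^h/2-8h/\rho$. This follows from Chebyshev's inequality, since $\rho^{-1}\sum_{i\in S}\min\{V_i,h\}$ has mean $V^h$ and variance at most $hV^h/\rho$.
- $|Q_l/\rho-\hat V|\le\Gamma\big(\sqrt{\hat V/\rho}+\sqrt{D|S|}/\rho+D/\rho\big)$, by (5).

The choice $\rho=A/T$ gives $D/\rho\le A$, $\sqrt{nD/\rho}\le A$ and $h/\rho\le\Gamma A$. Also $\Gamma\sqrt{\hat V/\rho}\le\hat V/2+\Gamma^2/\rho$. So with probability at least $3/4$,
$$V^h/4-\Gamma A\le Q_l/\rho\le24\sum_iV_i+\Gamma A.$$
Multiply by $J/\varepsilon\ge1$ and apply (4). This shows that $JQ_l/(\varepsilon\rho)$ satisfies the two bounds in (3).

Given $\mathcal G$, the $Q_l$ are independent, because they use independent panels and disjoint periods. Take $J$ odd and at least a large constant times $\iota$. By Hoeffding's inequality, the median satisfies (3) with high probability. $\square$

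## EC.2. Proof of Corollary 1

For $\nu\in(0,1]$, define a candidate $\pi^\nu$ as follows. With probability $\nu$ it experiments, posting $\underline p$ or $\overline p$ for all products by a fair coin. Otherwise it draws a catalog $\vartheta^t$ from the list and posts the optimal prices for it. The probability of $\vartheta$ is proportional to $\exp\{-\ell(\vartheta)-\frac18\mathrm{SSE}(\vartheta)\}$, where SSE is the sum of squared errors of its predicted purchase probabilities in the candidate's own past experiments.

**Lemma 5.** *Under A-1 and A-2, for every listed $\vartheta$ and every adaptive covariate process, the regret of $\pi^\nu$ is at most*
$$C\Big\{\nu T+\ell(\vartheta)/\nu+T\sum_iq_i\|\vartheta_i-\theta_i\|_2^2\Big\}.$$

*Proof.* This is the usual exponential-weights argument (see Catoni 2004). Let $\mathrm{err}_t(\vartheta)$ be the squared difference between the purchase probabilities under $\vartheta$ and $\theta$ in period $t$, averaged over $i\sim q$ and the two extreme prices. Let $Z_t(\vartheta)$ be the increment of $\mathrm{SSE}(\vartheta)-\mathrm{SSE}(\theta)$.

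Then $|Z_t|\le1$. Given the past and the current covariates, its mean is $\nu\,\mathrm{err}_t$ and its second moment is at most $4\nu\,\mathrm{err}_t$. So the conditional mean of $e^{-Z_t/8}$ is at most $1-\nu\,\mathrm{err}_t/16$.

Let $\mathcal W_t=\sum_\vartheta\exp\{-\ell(\vartheta)-\frac18\sum_{s\le t}Z_s(\vartheta)\}$, so that $\mathcal W_0\le1$. Regard $\vartheta^t$ as drawn in every period. Keeping one term of $\mathcal W_T$ gives the first inequality below, and Jensen's inequality gives the second:
$$-\ell(\vartheta)-\frac\nu8\,\mathbb E\sum_t\mathrm{err}_t(\vartheta)\le\mathbb E\log\mathcal W_T\le-\frac\nu{16}\,\mathbb E\sum_t\mathrm{err}_t(\vartheta^t).$$
By Lemma 1 and $\dot\mu\ge\kappa$, the optimal prices for $\vartheta^t$ have expected gap at most $C\,\mathrm{err}_t(\vartheta^t)$. Finally, $\mathrm{err}_t(\vartheta)\le C\sum_iq_i\|\vartheta_i-\theta_i\|_2^2$, and experiments cost at most $\overline p\nu T$. $\square$

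Run RMP with equal weights on $\pi^\nu$ for $\nu=2^{-j}$, $0\le j\le\lceil\log_2T\rceil$. For each $\vartheta$ with $1+\ell(\vartheta)\le T$, one of these rates is within a factor of two of $\sqrt{(1+\ell(\vartheta))/T}$. For other $\vartheta$ the claimed bound is trivial. Theorems 1 and 2 complete the proof. $\square$

## EC.3. Proof of Theorems 3 and 4

**The instances.** Write prices as $p=1+\delta$ with $|\delta|\le1/2$. For $|\chi|\le1/4$, let the purchase probability be
$$f_\chi(\delta)=\tfrac12-\tfrac{1+\chi}2\,\delta.$$
The optimal deviation and the gap are
$$\delta_\chi^*=-\frac{\chi}{2(1+\chi)},\qquad G_\chi(\delta)=\frac{1+\chi}2(\delta-\delta_\chi^*)^2.$$
In particular $G_0(\delta)=\delta^2/2$. We have $\frac25|\chi|\le|\delta^*_\chi|\le\frac23|\chi|$, and $\delta_\chi^*$ and $\delta_{-\chi}^*$ have opposite signs. Hence
$$G_\chi(\delta)\ge\tfrac3{100}\chi^2-\tfrac38\delta^2,\tag{6}$$
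$$G_\chi(\delta)\ge c\delta^2-C\chi^2,\qquad G_\chi(\delta)+G_{-\chi}(\delta)\ge c(\delta^2+\chi^2).\tag{7}$$

Fix amplitudes $\gamma_i\in(0,1/4]$ and a policy. For $\sigma\in\{\pm1\}^n$, let $P_\sigma$ be the law of the history when $\chi_i=\sigma_i\gamma_i$. Let $\bar P$ be the average of all $P_\sigma$, and let $P_0$ be the law when every $\chi_i=0$. Let $\delta_t$ be the deviation posted for the viewed product.

The likelihood ratio of $y_t$ under $P_\sigma$ relative to $P_0$ is $1+\sigma_{i_t}\eta_t$, where
$$\eta_t=-\frac{\gamma_{i_t}\delta_t\,(y_t-f_0(\delta_t))}{2f_0(\delta_t)(1-f_0(\delta_t))},\qquad|\eta_t|\le2\gamma_{i_t}|\delta_t|\le\tfrac14.$$
Under $P_0$, $\eta_t$ has mean zero given the past, $i_t$ and $\delta_t$.

Under the uniform prior, the signs remain independent given the history. Let $\zeta_{i,t}$ be the posterior mean of $\sigma_i$ after period $t$. On the history up to $t$,
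$$\frac{dP_\sigma}{d\bar P}=\prod_i(1+\zeta_{i,t}\sigma_i),\qquad\frac{d\bar P}{dP_0}=\prod_{s\le t}(1+\zeta_{i_s,s-1}\eta_s).\tag{8}$$

A view changes the posterior mean $\zeta$ of the viewed product by
$$\frac{(1-\zeta^2)\eta_t}{1+\zeta\eta_t}=(1-\zeta^2)\eta_t+O(\eta_t^2).$$
This change has conditional mean zero under $\bar P$, and conditional mean $O(\gamma_{i_t}^2\delta_t^2)$ under $P_0$. So under either law, for every stopping time $\tau\le T$,
$$\mathbb E\,\zeta_{i,\tau}^2\le C\gamma_i^2\,\mathbb E\sum_{t\le\tau}\mathbf 1\{i_t=i\}\,\delta_t^2.\tag{9}$$

The next lemma supplies a small set of sign vectors that imitates the full cube, for every policy at once, until the policy has gathered enough information.

**Lemma 6.** *Let $K\ge0$ and $N=\lceil100n^2e^K\rceil$. Draw $\sigma^1,\dots,\sigma^N$ independently and uniformly from $\{\pm1\}^n$. With probability at least $3/4$,*
$$\frac1N\sum_{l=1}^N\prod_i(1+\zeta_i\sigma_i^l)\ge\frac14\qquad\text{for all }\zeta\in[-1,1]^n\text{ with }\|\zeta\|_2^2\le K.$$

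*Proof.* Round each $\zeta_i$ away from zero to a multiple $\zeta_i^\circ$ of $1/(2n)$. Then $\|\zeta^\circ\|_2^2\le K+1$. For both signs, $1+\zeta_i^\circ\sigma_i\le(1+\frac1{2n})(1+\zeta_i\sigma_i)$. So the product at $\zeta$ is at least $e^{-1/2}$ times the product at $\zeta^\circ$.

For fixed $\zeta^\circ$, the latter product is nonnegative, with mean one and second moment at most $e^{K+1}$. A Chernoff bound using $e^{-v}\le1-v+v^2/2$ for $v\ge0$ shows that its average over $N$ draws is below $1/2$ with probability at most $\exp\{-N/(8e^{K+1})\}\le e^{-4n^2}$.

There are at most $(4n+1)^n\le5^{n^2}$ rounded vectors. A union bound and $e^{-1/2}/2>1/4$ finish the proof. $\square$

We call the vectors of such a set *codewords*.

**Proof of Theorem 3.** In both constructions below, $\pi_1$ always posts price $1$. It has zero regret under $P_0$.

*The term $\sqrt T$.* This is the argument of Broder and Rusmevichientong (2012). Let $P_+$ be the instance in which every $\chi_i$ equals $\gamma=T^{-1/4}/4$, and let $\pi_2$ post its optimal price. Suppose the regret under $P_0$ is at most $c_0\sqrt T$. Then $\mathbb E_0\sum_t\delta_t^2\le2c_0\sqrt T$.

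Using $-\log(1+v)\le-v+v^2$ for $|v|\le1/4$, we get $\mathrm{KL}(P_0\|P_+)\le c_0/2$. For small $c_0$, Markov's and Pinsker's inequalities give $P_+(\sum_t\delta_t^2\le8c_0\sqrt T)\ge1/2$. By (6), the regret under $P_+$ is then at least $c_0\sqrt T$. So the regret is at least $c_0\sqrt T$ on an instance where $\min\{R_1,R_2\}=0$.

*The term $(nT)^{1/3}$.* For a large constant $C_1$ and a small constant $c_1$, put
$$\Lambda=C_1\lambda^2,\qquad E=\frac{c_1}{\Lambda}\min\{T,(nT)^{1/3}\}.$$
If $E<\sqrt{T\iota}$, the first construction already proves the theorem. Otherwise it suffices to find an instance with $R(T)\ge\lambda\min\{R_1,R_2\}+E$.

Give all products amplitude $\gamma$, where $\gamma^2=\Lambda E/T\le c_1\le1/16$. Take codewords from Lemma 6 with $K=C_2\gamma^2E$, where $C_2$ is 16 times the constant in (9). Let $\pi_2$ be the policy of Lemma 5 for this list, with $\ell=\log N$ and the best $\nu$. On every codeword,
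$$R_2\le C\sqrt{T\log N}\le C\sqrt{T(K+\iota)}\le C\sqrt\Lambda\,E.\tag{10}$$

If the regret under $P_0$ exceeds $E$, we are done. Otherwise $\mathbb E_0\sum_t\delta_t^2\le2E$, and (9) gives $\mathbb E_0\|\zeta_t\|_2^2\le K/8$ for all $t$. The event
$$\mathcal E=\Big\{\sum_t\delta_t^2\le16E,\ \ \|\zeta_T\|_2^2\le K\Big\}$$
thus has $P_0(\mathcal E)\ge3/4$.

We have $\eta_t^2\le\gamma^2$, and $i_t$ is uniform and independent of the past. By (8),
$$\mathrm{KL}(P_0\|\bar P)\le\sum_t\mathbb E_0\big[\zeta_{i_t,t-1}^2\eta_t^2\big]\le\frac{\gamma^2}n\sum_t\mathbb E_0\|\zeta_{t-1}\|_2^2\le\frac{C\Lambda^2E^3}{nT}\le\frac18.$$
Pinsker's inequality gives $\bar P(\mathcal E)\ge1/2$. By (8) and Lemma 6, the average of $P_\sigma(\mathcal E)$ over the codewords is at least $1/8$.

On $\mathcal E$, (6) shows that the total gap is at least $\frac3{100}\Lambda E-6E\ge\Lambda E/50$. So some codeword has $R(T)\ge\Lambda E/400$. By (10), this is at least $\lambda R_2+E$ when $C_1$ is large. $\square$

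**Proof of Theorem 4.** Fix $M$ and let $g$ be a large integer. Put $n=g^2$ and $T=g^4$, so that $T^{5/8}=g^{5/2}$. Choose disjoint groups $I_1,\dots,I_M$ of $g$ products each, and let $I_0$ contain the rest. Set
$$\gamma_i^2=g^{-3/2}\ \text{ on }I_0,\qquad\gamma_i^2=Mg^{-3/2}\ \text{ elsewhere},\qquad K=g/32.$$

Apply Lemma 6 in dimension $|I_0|+g$, with $K+1$ in place of $K$. Two random codewords differ in fewer than $g/4$ of their last $g$ coordinates with probability at most $e^{-g/8}$. Since $N^2e^{-g/8}\to0$, we can choose the codewords so that no pair does. *Class $j$* consists of the sign vectors whose restriction to $(I_0,I_j)$ is a codeword.

*The candidates.* Policy $\pi_j$ first posts $3/2$ on $I_j$ and $1$ elsewhere, until $I_j$ has been viewed $\tau_0=\lceil C_3g^{5/2}/M\rceil$ times. It selects the codeword of maximum likelihood from these views. It then posts that codeword's optimal prices on $I_0$, and price $1$ elsewhere.

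For any two codewords, one such view has Hellinger affinity at most $1-cMg^{-3/2}$. On class $j$, the selection is therefore wrong with probability at most $N(1-cMg^{-3/2})^{\tau_0}$, which is at most $e^{-g}$ for large $C_3$. The regret of $\pi_j$ on class $j$ has four parts:

- The experiments cost $O(\tau_0)$.
- The first phase lasts at most $g\tau_0$ periods in expectation, during which $I_0$ costs $O(g^{-1/2}\tau_0)$.
- Products outside $I_0$ at price $1$ cost $O(T\cdot\frac Mg\cdot Mg^{-3/2})=O(M^2g^{3/2})$.
- A wrong selection costs $O(Te^{-g})$.

Hence $R_j\le Cg^{5/2}/M$ on class $j$ for large $g$.

*An arbitrary policy.* Let $E=c_2g^{5/2}$ for a small constant $c_2\le1$. Let $\tau$ be the first period in which $\sum_{t\le\tau}\delta_t^2>E$, or $T$ if there is none. Write $\|\zeta\|_{(j)}^2=\sum_{i\in I_0\cup I_j}\zeta_i^2$. By (9),
$$\bar{\mathbb E}\|\zeta_\tau\|_2^2\le\sum_{j=1}^M\bar{\mathbb E}\|\zeta_\tau\|_{(j)}^2\le CMg^{-3/2}(E+1)\le MK/2.$$
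Choose $j$ with $\bar{\mathbb E}\|\zeta_\tau\|_{(j)}^2\le K/2$. Call period $t$ *good* if $t\le\tau$ and $\|\zeta_{t-1}\|_{(j)}^2\le K$. Each $\zeta_{i,t}^2$ is a submartingale under $\bar P$. By Doob's inequality, all periods up to $\tau$ are good with $\bar P$-probability at least $1/2$.

Draw $\sigma$ uniformly from class $j$. For a fixed $\zeta$ with $\|\zeta\|_{(j)}^2\le K$, a product $i$ and a sign $s$,
$$\mathbb E_\sigma\Big[\mathbf 1\{\sigma_i=s\}\prod_{i'}(1+\zeta_{i'}\sigma_{i'})\Big]=\frac{1+\zeta_is}2\,\mathbb E_\sigma\prod_{i'}(1+\tilde\zeta_{i'}\sigma_{i'})\ge\frac{1+\zeta_is}8.$$
Here $\tilde\zeta$ is $\zeta$ with coordinate $i$ replaced by $s$. The inequality is Lemma 6, because $\|\tilde\zeta\|_{(j)}^2\le K+1$ and the factors outside $I_0\cup I_j$ average to one. By (8), the average regret over class $j$ is at least
$$\bar{\mathbb E}\sum_{t\text{ good}}\ \sum_{s=\pm1}\frac{1+\zeta_{i_t,t-1}s}8\,G_{s\gamma_{i_t}}(\delta_t).$$

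Use the second inequality of (7) when $|\zeta_{i_t,t-1}|\le1/2$, and the first otherwise. The inner sum is then at least
$$c(\delta_t^2+\gamma_{i_t}^2)-C\gamma_{i_t}^2\zeta_{i_t,t-1}^2.$$
By the definition of $\tau$, $\sum_{t\le\tau}(\delta_t^2+\gamma_{i_t}^2)\ge\min\{E,Tg^{-3/2}\}=E$. The positive terms therefore contribute at least $cE/2$.

Since $i_t$ is uniform and $\|\zeta_t\|_2^2$ is a submartingale, the subtracted terms total at most
$$CMg^{-3/2}\,\frac Tn\,\bar{\mathbb E}\|\zeta_\tau\|_2^2\le CM^2g^{3/2}$$
in expectation. For large $g$, some instance in class $j$ thus has $R(T)\ge cg^{5/2}$, while $R_j\le Cg^{5/2}/M$. $\square$
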